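\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\bu}{\mathbf u}
\newcommand{\bv}{\mathbf v}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\cB}{\mathcal B}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\pr}{pr}

\begin{document}
\title{Horizon-free relaxation of log-linear learning in\\
communicating finite-state potential difference games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An open-loop potential difference game comes with an optimal control problem whose solutions refine its Nash equilibria. In this paper we ask how fast the players can approach this refinement on their own, by noisy best responses. We consider games with finitely many states and actions, stage potentials in $[0,1]$, and time-invariant dynamics under which the players can jointly steer any state to any other. Coupled inequality constraints are allowed on variables that do not enter the dynamics, provided the players can always withdraw to zero. We prove that the relaxation time of log-linear learning with rationality parameter $\beta$ is at most $\exp(C(1+\beta)^2)$, where $C$ does not depend on the horizon $K$. Hence, for a suitable $\beta$ and from any initial profile, a number of revisions linear in $K$ brings the potential within $\varepsilon K$ of its global minimum with high probability. No convexity, stability or individual controllability is needed. The linear dependence on $K$ and the exponent $\beta^2$ are both necessary. For unconstrained, time-invariant linear quadratic games with positive definite weights, we determine exactly when the relaxation time stays bounded.
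\end{abstract}

\section{Introduction}
Potential games matter in multi-agent control for two reasons. First, the minimizers of the potential single out some of the Nash equilibria \citep{MS96}. Second, the players can find these equilibria without a coordinator. If they take turns playing noisy best responses, a rule known as log-linear learning, then play concentrates in the long run on the minimizers as the noise vanishes \citep{Blume93,MS12}.

\citet{PR20} carry the first property over to difference games with inequality constraints. They give conditions under which a single optimal control problem yields an open-loop Nash equilibrium, and they propose its solution as a refinement. Their method of computation is centralized, and it is justified when the potential is strictly convex. It does not explain whether selfish players would reach the refinement, in particular when the potential is not convex.

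There is reason to doubt that they would do so in reasonable time. Over a horizon $K$ each player has exponentially many plans. A player who changes one early action can move the state away from the path for which the other plans were made, and lose an amount proportional to $K$. The general bound for log-linear learning is then exponential in $K$.

The objective of this paper is to show that this slowdown does not occur when the state space is finite and all states communicate. Our contributions are as follows. The first three concern games with finite state and action sets that satisfy Assumption \ref{asm:main}: time-invariant communicating dynamics, constraints from which the players can withdraw, and stage potentials in $[0,1]$.
\begin{enumerate}
\item In Theorem \ref{thm:decomp} we extend the state by a finite memory and construct a fixed sequence of joint actions. Any sufficiently long joint deviation that preserves the final extended state, and is followed by this sequence, can be carried out by unilateral deviations that leave all later states unchanged.
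\item In Theorem \ref{thm:gap}, our main result, we bound the relaxation time of log-linear learning by $\exp(C(1+\beta)^2)$, uniformly in the horizon, the costs and the constraints.
\item In Theorem \ref{thm:select} we deduce that, for a suitable $\beta$, $K\exp(C/\varepsilon^2)$ revisions bring the potential within $\varepsilon K$ of its minimum with high probability. We also show that every profile is joined to an exact minimizer by unilateral deviations along which the potential exceeds its initial value by $O(\log K)$ at most. Theorem \ref{thm:lower} shows that the orders $K$, $\beta^2$ and $\log K$ cannot be improved.
\item In Theorem \ref{thm:lq} we treat unconstrained, time-invariant linear quadratic games with positive definite weights. Their relaxation time is bounded, polynomial or exponential in $K$, according to the spectrum of the modes that the players share. So the main result does not extend to all continuous state spaces.
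\end{enumerate}

Section \ref{sec:model} introduces the game and the learning rule. Section \ref{sec:main} proves the main result. Section \ref{sec:lq} studies the linear quadratic case, Section \ref{sec:ex} gives examples and lower bounds, and Section \ref{sec:concl} concludes.

\subsection{Literature review}
The split of the controls into those that drive the state and those that enter the constraints comes from \citet{RZ15}. Constrained dynamic potential games are studied by \citet{Zazo16} and \citet{PR20}, linear quadratic potential games by \citet{HSPK23}, and more general coupled constraints by \citet{MR23}. These works concern structure and computation. They do not address the time that noisy play needs to select among equilibria.

For static potential games, \citet{AFPPP16} bound the mixing time of log-linear learning by an exponential in $\beta$ times the range of the potential, and show that this cannot be improved in general. Here that range can be as large as $K$. Fast selection by noisy play is known for local interaction \citep{Ellison93,MoS10} and for symmetric populations \citep{SS10}. \citet{CXB22} study log-linear learning while the environment changes. We know of no earlier bound that is subexponential in the horizon for a general class of nonconvex difference games with shared dynamics.

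One-dimensional spin systems with finite-range interactions relax at a rate independent of their length \citep{HS89,BKMP05}. That result concerns local updates of a trajectory, which in a game may require several players to act at once. It does not imply ours: in Remark \ref{rem:transient} the states at different times are independent, and yet learning is exponentially slow.

We borrow two analytic tools. One is the spectral gap of the East model \citep{AD02}, which we use in the generalized form of \citet{MMT19} and prove by the bisection method of \citet{CMRT08}. The other is the detectability lemma of \citet{AALV09}, with the proof of \citet{AAV16}. We also use words of minimal rank, a standard device in the theory of finite automata. The new steps are Theorem \ref{thm:decomp} and the reduction of an arbitrary communicating game to these tools.

\subsection{Notation}
A \emph{word} is a finite sequence of joint actions. The length of $w$ is $|w|$, and concatenation is written $ww'$. The state reached from $x$ by playing $w$ is $x\cdot w$. Two words of equal length form an \emph{$i$-pair} if they differ only in the actions of Player $i$. For a random variable, $\|\cdot\|$ is the $L^2$ norm. For a function $F$ of several random coordinates, $\Var_jF$ is its conditional variance given all coordinates but the $j$th. The transpose of $A$ is $A^\top$.

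\section{Dynamic game model}\label{sec:model}
There are $N$ players and $K$ periods $k=0,\dots,K-1$. The state lies in a finite set $X$. In period $k$, Player $i$ chooses $u^i_k$ in a finite set $U^i$ and $v^i_k$ in a finite set $V^i$ that contains $0$. The joint actions are $\bu_k\in U=\prod_iU^i$ and $\bv_k\in V=\prod_iV^i$, and we put $a=|U||V|$. The dynamics and constraints are
\begin{equation}\label{eq:dyn}
x_{k+1}=f(x_k,\bu_k),\quad x_0\text{ given},\qquad
\bv_k\in V_k(x_k):=\{\bv\in V: h_k(x_k,\bv)\ge0\}.
\end{equation}
An open-loop strategy of Player $i$ is a plan $\omega^i=(u^i_k,v^i_k)_{k<K}$. Let $\Omega$ be the set of profiles $\omega=(\omega^i,\omega^{-i})$ that satisfy \eqref{eq:dyn}. Player $i$ minimizes
\[
J^i(\omega)=\sum_{k=0}^{K-1}g^i_k(x_k,\bu_k,\bv_k).
\]
Terminal costs are covered by appending a period. A \emph{move} of Player $i$ leads from one profile in $\Omega$ to another with the same $\omega^{-i}$. A Nash equilibrium is a profile from which no move lowers the cost of the player who makes it.

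\begin{assumption}\label{asm:main}\leavevmode
\begin{enumerate}
\item (Communication) For all $x,y\in X$ there is a word $w$ with $x\cdot w=y$.
\item (Withdrawal) Each set $V_k(x)$ contains $0$. Each of its points can be joined to $0$ inside $V_k(x)$ by changing the component of one player at a time.
\item (Potential) There are functions $P_k:X\times U\times V\to[0,1]$ such that every move of Player $i$ changes $J^i$ and $\Phi(\omega):=\sum_kP_k(x_k,\bu_k,\bv_k)$ by the same amount.
\end{enumerate}
\end{assumption}

The first condition concerns joint actions only. The second holds for capacity constraints $\sum_iv^i\le b_k(x)$ with $v^i\ge0$ and $b_k\ge0$. The third holds, after a change of units, if the stage potentials are bounded and $g^i_k-P_k$ depends only on the actions of the other players. This is the structure obtained by \citet{PR20}. Their refinement is the set of minimizers of $\Phi$ on $\Omega$, and we write $\Phi^*$ for the minimum.

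\begin{definition}[Log-linear learning]
Fix $\beta\ge0$. At each revision a player $i$ is drawn uniformly at random. She draws a new plan $\omega^i$, among those with $(\omega^i,\omega^{-i})\in\Omega$, with probability proportional to $\exp(-\beta J^i(\omega^i,\omega^{-i}))$. The profile after $t$ revisions is $\omega(t)$.
\end{definition}

\begin{remark}
A revision takes $O(K)$ operations and does not use the other players' costs. Given their plans, Player $i$ sets $Z_K=1$ and computes $Z_k(x)=\sum e^{-\beta g^i_k(x,\bu,\bv)}Z_{k+1}(f(x,\bu))$, summing over her feasible actions at $x$. She then draws her actions forward in time with probabilities proportional to these terms.
\end{remark}

Let $\pi(\omega)\propto e^{-\beta\Phi(\omega)}$ on $\Omega$. By the potential condition, Player $i$ draws from $\pi(\,\cdot\mid\omega^{-i})$. The transition operator is therefore an average of $N$ orthogonal projections in $L^2(\pi)$. Its spectral gap is
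\begin{equation}\label{eq:gapdef}
\lambda=\inf_{\Var F>0}\ \frac{\frac1N\sum_i\E\Var(F\mid\omega^{-i})}{\Var F},
\end{equation}
and $1/\lambda$ is the \emph{relaxation time}. We use two standard consequences \citep[Chapters 12 and 13]{LP17}. First, the total variation distance between the law of $\omega(t)$ and $\pi$ is at most
\begin{equation}\label{eq:tv}
\pi(\omega(0))^{-1/2}e^{-\lambda t}.
\end{equation}
Second, let $\partial S$ be the set of profiles outside $S\subset\Omega$ that are one move away from $S$. Taking for $F$ the indicator of $S$ gives
\begin{equation}\label{eq:neck}
\lambda\,\pi(S)\,\pi(\Omega\setminus S)\le\pi(\partial S).
\end{equation}

\section{Log-linear learning in open-loop potential games}\label{sec:main}
We first study which changes of a trajectory the players can make one at a time without disturbing its future. We then turn the answer into a bound on $\lambda$.

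\subsection{Structure of unilateral deviations}
In this subsection we use only the communication condition.

\begin{definition}
We write $w\approx_xw'$ if there is a finite sequence of words from $w$ to $w'$ such that all of them lead from $x$ to the same state, and any two consecutive ones form an $i$-pair for some $i$.
\end{definition}

This is an equivalence relation. It respects concatenation: if $w\approx_{x\cdot p}w'$, then $pws\approx_xpw's$.

The first lemma says that a player can undo the effect of her own deviation, provided the original plans later contain a certain fixed word.

\begin{lemma}\label{lem:repair}
Let $D_i=\{(x\cdot w,x\cdot w'): x\in X,\ (w,w')\text{ an $i$-pair}\}$. There is a word $c_i$ such that, for each $(y,y')\in D_i$, some $i$-pair $(c_i,c_i')$ satisfies $y\cdot c_i=y'\cdot c_i'$.
\end{lemma}
\begin{proof}
We first treat one pair $(y,y')=(x\cdot w,x\cdot w')$. Choose a word $e$ for which the set $Y=X\cdot e$ is as small as possible. Appending a word cannot enlarge this set, so by communication we may assume $x\in Y$. For any word $z$, the set $Y\cdot ze=X\cdot eze$ lies in $Y$ and has at least $|Y|$ elements. Hence $ze$ permutes $Y$. With $n=|Y|!$ we get
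\[
x\cdot(we)^n=x=x\cdot(w'e)^n .
\]
So the $i$-pair $r=e(we)^{n-1}$, $r'=e(w'e)^{n-1}$ satisfies $y\cdot r=y'\cdot r'$.

We now go through the finite set $D_i$, starting from the empty word. Suppose that $c$ works for the pairs treated so far, and let $(y,y')$ be the next one. The pair $(y\cdot c,y'\cdot c)$ belongs to $D_i$, so $y\cdot cr=y'\cdot cr'$ for some $i$-pair $(r,r')$. The word $cr$ works for $(y,y')$. It also works for the earlier pairs, by appending $r$ to their second words.
\end{proof}

Fix one choice of $c_i'$ for each pair in $D_i$, and let $c=c_1c_2\cdots c_N$. Fix also a default action for each player. For a word $w$, let $w^{[j]}$ be obtained by replacing all actions of Players $1,\dots,j$ with their defaults. Let $\mu(w)$ be the list of the $N+1$ maps $x\mapsto x\cdot w^{[j]}$, $j=0,\dots,N$. These lists form a finite monoid $M$ under composition, and $\mu(ww')=\mu(w)\mu(w')$.

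\begin{lemma}\label{lem:overwrite}
Let $x\in X$, and let $w,w',z$ be words of equal length.
\begin{enumerate}
\item[(a)] There is a word $c'$ with $wc\approx_xzc'$.
\item[(b)] If $\mu(w)=\mu(w')$, then $wc\approx_xw'c$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $w_j$ follow $z$ for Players $1,\dots,j$ and $w$ for the others. Suppose that we have reached the word $w_{j-1}c_1'\cdots c_{j-1}'c_j\cdots c_N$. The words $w_{j-1}c_1'\cdots c_{j-1}'$ and $w_jc_1'\cdots c_{j-1}'$ form a $j$-pair. By Lemma \ref{lem:repair}, Player $j$ can replace $w_{j-1}$ with $w_j$, and at the same time $c_j$ with some $c_j'$, without changing the final state. After $N$ steps we obtain (a).

By induction on $j$, the word $c_j'$ depends only on the states $x\cdot w_0,\dots,x\cdot w_j$. Take $z$ to consist of default actions, so that $w_j=w^{[j]}$. If $\mu(w)=\mu(w')$, then $wc$ and $w'c$ are equivalent to the same word $zc'$. This proves (b).
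\end{proof}

\begin{theorem}\label{thm:decomp}
Let all states of $f$ communicate. There exist a finite set $\hat X$, dynamics $\hat f:\hat X\times U\to\hat X$ under which all states communicate, a map $\pr$ from $\hat X$ onto $X$ with $\pr\hat f(m,\bu)=f(\pr m,\bu)$, an integer $D\ge1$ and a word $c_*$ with the following property. If two words $w,w'$ with $|w|=|w'|\ge D$ lead from $m\in\hat X$ to the same state of $\hat X$, then
\[
wc_*\approx_{\pr m}w'c_* .
\]
\end{theorem}
\begin{proof}
Define $\hat f(m,\bu)=m\mu(\bu)$ on $M$, and let $\hat X\subset M$ be a closed communicating class of these dynamics. Fix $\bar x\in X$ and put $\pr\mu(p)=\bar x\cdot p$. This is well defined because $p^{[0]}=p$, and it satisfies $\pr\hat f(m,\bu)=f(\pr m,\bu)$. The set $\pr\hat X$ is nonempty and closed under $f$, so it equals $X$.

Let $m\in\hat X$ and $x=\pr m$. Choose $p$ with $\mu(p)=m$ and a nonempty word $r$ with $x\cdot r=\bar x$. Then $x\cdot rp=x$. Every element of a finite monoid has an idempotent power. Hence some positive power $g$ of $rp$ satisfies
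\begin{equation}\label{eq:g}
x\cdot g=x,\qquad \mu(gg)=\mu(g),\qquad g\text{ ends with }p .
\end{equation}
Positive powers of $g$ have the same properties. We may therefore give the words $g$ associated with all $m\in\hat X$ a common length $D$. Let $h$ be one of them, and define $c_*=chhc$.

Let $w,w'$ be as in the statement. Since $|w|\ge D$, Lemma \ref{lem:overwrite}(a), with $z$ beginning with $g$, gives a word $s$ such that $wc\approx_xgs$. Then
\[
wc_*=wc\,hhc\ \approx_x\ gshh\,c\ \approx_x\ ggsh\,c\ \approx_x\ g\,wc\,hc .
\]
The second equivalence follows from Lemma \ref{lem:overwrite}(b), because $gshh$ and $ggsh$ have the same length and the same image under $\mu$. The third follows from $x\cdot g=x$ and $gs\approx_xwc$. In the same way, $w'c_*\approx_xg\,w'c\,hc$.

Finally, $m\mu(w)=m\mu(w')$ and $g$ ends with $p$, so $\mu(gw)=\mu(gw')$. Lemma \ref{lem:overwrite}(b) gives $gwc\approx_xgw'c$. Appending $hc$ completes the proof.
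\end{proof}

\begin{remark}
The extension of the state cannot be avoided. Let $x_{k+1}=x_k+u^1_k+u^2_k \pmod 2$. A unilateral change that keeps the final state also keeps the parity of each player's total action. Flipping both actions in one period keeps the final state but changes both parities.
\end{remark}

\subsection{Three variance inequalities}
The next three lemmas are versions of the known results cited in the literature review. We prove them in the form that we need. All probability spaces in this subsection are finite.

\begin{lemma}\label{lem:markov}
Let $s_1,\dots,s_n$ be a Markov chain with $s_j\in S_j$, whose initial and transition probabilities are all at least $\kappa>0$. Then $\Var F\le4\kappa^{-6}\sum_j\E\Var_jF$ for every $F$.
\end{lemma}
\begin{proof}
Fix $j$. Take two copies $s,s'$ of the chain that agree before time $j$, move independently from time $j$ until they first coincide, and move together afterwards. By Jensen's inequality, the $j$th martingale increment of $F$ has second moment at most $\frac12\E(F(s)-F(s'))^2$.

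Let $y^t=(s'_{\le t},s_{>t})$, so that $y^{j-1}=s$ and $y^n=s'$. By the Cauchy--Schwarz inequality,
\[
\tfrac12(F(s)-F(s'))^2\le\sum_{t\ge j}(t-j+1)^2\,(F(y^t)-F(y^{t-1}))^2 .
\]
The $t$th term vanishes unless the copies differ at all times $j,\dots,t$. At each step, $s$ meets a prescribed path with probability at least $\kappa$. Also, changing $s_t$ changes the probability of a continuation by a factor of at most $\kappa^{-1}$. So the probability that the copies differ at all these times, that $y^t=y$ and that $s_t=b$ is at most $\kappa^{-1}(1-\kappa)^{t-j}\Prob(y)$.

We sum over $j$ and use $\sum_{r\ge0}(r+1)^2(1-\kappa)^r\le2\kappa^{-3}$. Writing $y[t,b]$ for $y$ with its $t$th coordinate replaced by $b$, we get
\[
\Var F\le2\kappa^{-4}\sum_t\sum_{y,b}\Prob(y)\,(F(y)-F(y[t,b]))^2 .
\]
Given the other coordinates, each $b\in S_t$ has probability at least $\kappa^2$. Hence the inner sum is at most $2\kappa^{-2}\E\Var_tF$.
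\end{proof}

\begin{lemma}[East model]\label{lem:east}
Let $Y_1,\dots,Y_n$ be independent. For $2\le j\le n$, let $G_j$ be an event determined by $Y_j$ with probability at least $q\in(0,1]$, and let $G_{n+1}$ be the sure event. Then, for an absolute constant $C_0$ and every $F$,
\[
\Var F\le C_0\,(2/q)^{1+\log_2\min\{n,(8/q)^4\}}\sum_{j=1}^n\mathcal E_j,
\qquad \mathcal E_j:=\E[\mathbf 1_{G_{j+1}}\Var_jF].
\]
\end{lemma}
\begin{proof}
Let $\gamma(n)$ be the least constant in front of the sum that works for all such systems of length at most $n$. Then $\gamma(1)=1$. Take integers $b,d\ge1$ with $b+d\le n$, and let $G=G_{b+1}\cup\dots\cup G_{b+d}$. The subscripts $L$ and $R$ will indicate averaging over $Y_1,\dots,Y_b$ and over $Y_{b+1},\dots,Y_n$.

The operators $T_1=\mathbf 1_{G^c}+\mathbf 1_G\E_L$ and $T_2=\E_R$ are orthogonal projections that fix the constants. If $\E F=0$, then $T_1T_2F=\mathbf 1_{G^c}\E_RF$, whose norm is at most $(1-q)^{d/2}\|F\|$. Any two orthogonal projections satisfy $\|T_1+T_2\|\le1+\|T_1T_2\|$. Applying this on the functions of mean zero gives
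\[
\bigl(1-(1-q)^{d/2}\bigr)\Var F\le\E[\mathbf 1_G\Var_LF]+\E\Var_RF .
\]
The last term is at most $\gamma(n-b)\sum_{j>b}\mathcal E_j$. For the other term, split $G$ according to the largest $l\in\{b+1,\dots,b+d\}$ for which $G_l$ occurs. Each part is independent of $Y_1,\dots,Y_{l-1}$. On it, the mean of $\Var_LF$ is at most the mean of the variance over $Y_1,\dots,Y_{l-1}$. We apply the inequality for length $l-1$, in which $G_l$ plays the role of the sure event. Summing over $l$ gives the bound $\gamma(b+d-1)\sum_{j<b+d}\mathcal E_j$. Therefore
\begin{equation}\label{eq:bisect}
\bigl(1-(1-q)^{d/2}\bigr)\Var F\le\gamma\bigl(\max\{n-b,\,b+d-1\}\bigr)
\Bigl(\sum_{j=1}^n\mathcal E_j+\sum_{b<j<b+d}\mathcal E_j\Bigr).
\end{equation}

With $d=1$ and $b=\lfloor n/2\rfloor$ we get $\gamma(n)\le(2/q)\gamma(\lceil n/2\rceil)$. Hence $\gamma(n)\le(2/q)^{1+\log_2n}$.

If $n>(8/q)^4$, take $d=\lfloor\sqrt n/2\rfloor$, so that $qd/2\ge n^{1/4}$. Average \eqref{eq:bisect} over $b=\lceil n/2\rceil+td$ for $t=0,\dots,d-1$. The last sums have disjoint ranges, so
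\[
\gamma(n)\le\frac{1+1/d}{1-e^{-n^{1/4}}}\ \gamma(\lfloor3n/4\rfloor).
\]
We iterate until the length is at most $(8/q)^4$. The factors are $1+O(n^{-1/2})$ and the lengths decrease geometrically, so the product of the factors is bounded by an absolute constant.
\end{proof}

The third lemma passes from many local updates to a few global ones. The loss does not depend on the number of local updates.

\begin{lemma}[Detectability]\label{lem:detect}
Let $Q_1,\dots,Q_n$ be orthogonal projections in $L^2$ that vanish on constants, each commuting with all but at most $d$ of the others. Suppose that $\Var F\le A\sum_j\|Q_jF\|^2$ for every $F$. Divide the projections into $r$ classes, and suppose that those of class $\alpha$ vanish on all functions measurable with respect to a $\sigma$-field $\cB_\alpha$. Then, for every $F$,
\[
\Var F\le16r(1+Ad^2)^2\sum_{\alpha=1}^r\E\Var(F\mid\cB_\alpha).
\]
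\end{lemma}
\begin{proof}
Number the projections class by class. Let $\E F=0$, $F_0=F$ and $F_l=(I-Q_l)F_{l-1}$, so that $Q_lF_l=0$. If $Q_j$ and $Q_l$ commute, then $\|Q_jF_l\|\le\|Q_jF_{l-1}\|$. Otherwise $\|Q_jF_l\|\le\|Q_jF_{l-1}\|+\|Q_lF_{l-1}\|$. Thus $\|Q_jF_n\|$ is bounded by a sum of at most $d$ terms $\|Q_lF_{l-1}\|$, and each term occurs for at most $d$ indices $j$. Hence
\[
\|F_n\|^2\le A\sum_j\|Q_jF_n\|^2\le Ad^2\sum_l\|Q_lF_{l-1}\|^2=Ad^2\bigl(\|F\|^2-\|F_n\|^2\bigr).
\]
It follows that $\|F\|^2\le(1+Ad^2)(\|F\|^2-\|F_n\|^2)\le2(1+Ad^2)\|F\|\,\|F-F_n\|$.

Let $T_\alpha$ be the product of the factors $I-Q_j$ of class $\alpha$. It is a contraction and it fixes $\E(F\mid\cB_\alpha)$. Since $F_n=T_r\cdots T_1F$,
\[
\|F-F_n\|\le\sum_\alpha\|F-T_\alpha F\|\le2\sum_\alpha\|F-\E(F\mid\cB_\alpha)\| .
\]
The claim follows from the Cauchy--Schwarz inequality.
\end{proof}

\subsection{Relaxation time and selection of the refinement}
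\begin{theorem}\label{thm:gap}
Let Assumption \ref{asm:main} hold. There is a constant $C$, depending only on $N$, the finite sets $X,U^i,V^i$ and the map $f$, such that for every $K\ge1$ and $\beta\ge0$,
\begin{equation}\label{eq:main}
\frac1\lambda\le\exp\Bigl(C(1+\beta)\min\{1+\beta,\ \log 2K\}\Bigr).
\end{equation}
\end{theorem}
\begin{proof}
In the proof, $C$ denotes constants of this kind, which may change from line to line. Take $\hat X$, $D$ and $c_*$ from Theorem \ref{thm:decomp}, and choose $m_0\in\hat X$ with $\pr m_0=x_0$. A profile determines extended states $m_{k+1}=\hat f(m_k,\bu_k)$ with $\pr m_k=x_k$.

All states of $\hat X$ communicate, so $\hat X$ splits into cyclic classes that every trajectory visits in turn. There is an $\ell_0$ such that, for $L\ge\ell_0$, any state can be steered in exactly $L$ steps to any state of the class that lies $L$ steps ahead. Let $\ell=\max\{D,|c_*|+\ell_0\}$ and $n=\max\{1,\lfloor K/\ell\rfloor\}$. The times $\ell,2\ell,\dots,(n-1)\ell$ cut the horizon into $n$ \emph{blocks}, each shorter than $2\ell$. Put $s_j=m_{j\ell}$ for $0\le j<n$. Let $\cB_0$ and $\cB_1$ be generated by the $s_j$ with even and with odd $j$.

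\emph{Step 1: fixing the extended state at every other cut.} Let $S_j$ be the cyclic class at time $j\ell$. For $s\in S_{j-1}$ and $s'\in S_j$, let $W_j(s,s')$ be the sum of $\exp(-\beta\sum_kP_k)$ over the feasible action sequences on block $j$ that lead from $s$ to $s'$. For the last block define $W_n(s)$ in the same way, with a free final state. Each sum is nonempty, because $\bv=0$ is always feasible. So each lies between $e^{-2\beta\ell}$ and $a^{2\ell}$.

Under $\pi$, the law of $(s_1,\dots,s_{n-1})$ is proportional to $W_n(s_{n-1})\prod_{j<n}W_j(s_{j-1},s_j)$. This is a Markov chain. Its transition probability from $s$ to $s'$ is proportional to $W_j(s,s')$ times the total weight of the continuations from $s'$. Each of these two factors varies with $s'$ by a factor of at most $(ae^\beta)^{2\ell}$. So all transition probabilities are at least $\kappa=|\hat X|^{-1}(ae^\beta)^{-4\ell}$.

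The conditional expectations that resample $s_j$ and $s_{j'}$ commute when $|j-j'|\ge2$. We apply Lemma \ref{lem:markov}, and then Lemma \ref{lem:detect} with the odd and the even $j$ as classes. This gives
\begin{equation}\label{eq:step1}
\Var F\le e^{C(1+\beta)}\bigl(\E\Var(F\mid\cB_0)+\E\Var(F\mid\cB_1)\bigr)
\end{equation}
for functions of $s=(s_j)_{j<n}$. For a general $F$ on $\Omega$, apply this to $\E(F\mid s)$. Passing from $\E(F\mid s)$ to $F$ adds $\E\Var(F\mid s)$ to each of the three variance terms, so \eqref{eq:step1} holds for all $F$. It is trivial when $n=1$.

\emph{Step 2: resampling only in front of $c_*$.} Fix $\alpha\in\{0,1\}$. The cuts recorded by $\cB_\alpha$ divide the horizon into \emph{segments} $I_1,\dots,I_r$ of one or two blocks. Each is shorter than $3\ell$, and if $r>1$ each has length at least $\ell$. Let $Y_j$ be the actions $(\bu_k,\bv_k)_{k\in I_j}$. Given $\cB_\alpha$, the $Y_j$ are independent. For $j<r$, $Y_j$ ranges over the feasible sequences between two prescribed extended states. For $j=r$ the final state is free.

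For $2\le j\le r$, let $G_j$ be the event that the word played on $I_j$ begins with $c_*$. After $c_*$, at least $\ell_0$ periods remain in which to reach the prescribed state. So $G_j$ is possible, and its conditional probability is at least $q=(ae^\beta)^{-3\ell}$. Lemma \ref{lem:east} gives
\begin{equation}\label{eq:step2}
\E\Var(F\mid\cB_\alpha)\le e^{C(1+\beta)\min\{1+\beta,\log2K\}}
\sum_{j=1}^r\E[\mathbf 1_{G_{j+1}}\Var_jF],
\end{equation}
where $G_{r+1}$ is sure, and $\Var_j$ is the variance given $\cB_\alpha$ and the other segments.

\emph{Step 3: replacing joint deviations by moves.} Define the \emph{window} $H_j=I_j\cup I_{j+1}$, with $I_{r+1}=\emptyset$. Partition $\Omega$ into \emph{cells} as follows. Two profiles are in the same cell if they have the same actions outside $H_j$ and the same state in $X$ at the end of $H_j$. The condition on the state is dropped if $H_j$ ends at $K$. A cell has at most $b=a^{6\ell}$ elements, and their probabilities differ by a factor of at most $e^{6\beta\ell}$. Let
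\[
Q_{i,j}F=F-\E(F\mid\text{cell},\ \omega^{-i}).
\]

The $j$th term of the sum in \eqref{eq:step2} is at most $\frac12\sum\pi(\omega)(F(\omega)-F(\omega'))^2$. This sum runs over the pairs $\omega,\omega'\in G_{j+1}$ that differ only on $I_j$ and, if $j<r$, have the same extended state at the end of $I_j$. We claim that any such pair is joined by moves inside one cell.

First the players reduce $\bv_k$ to $0$ for all $k\in H_j$, using the withdrawal condition. This changes no state, and afterwards the constraints on $H_j$ hold whatever the states are. Next let $w,w'$ be the words that $\omega,\omega'$ play on $I_j$. If $j<r$, Theorem \ref{thm:decomp} transforms $wc_*$ into $w'c_*$ by unilateral changes that preserve the state after $c_*$. All later states in $X$ are then unchanged, so these changes are moves inside the cell. If $j=r$, the players switch from $w$ to $w'$ one after another. Finally they raise the $\bv_k$ from $0$ to their values in $\omega'$, by reversing a withdrawal. This proves the claim.

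After deleting loops, the path has at most $b$ moves. If $\eta\to\eta'$ is a move of Player $i$ inside a cell, then that cell contributes at least $\frac12\min\{\pi(\eta),\pi(\eta')\}(F(\eta)-F(\eta'))^2$ to $\|Q_{i,j}F\|^2$. A cell contains at most $b^2$ pairs $(\omega,\omega')$. Hence
\begin{equation}\label{eq:step3}
\E[\mathbf 1_{G_{j+1}}\Var_jF]\le b^4e^{6\beta\ell}\sum_{i=1}^N\|Q_{i,j}F\|^2 .
\end{equation}

\emph{Step 4: from windows to whole plans.} Combining \eqref{eq:step1}--\eqref{eq:step3}, we obtain $\Var F\le A\sum\|Q_{i,j}F\|^2$, where $A$ has the form of the right side of \eqref{eq:main}. The sum runs over the players and over the windows of both partitions.

The operator $I-Q_{i,j}$ resamples actions inside one window. Its law depends only on the actions in that window and the state at its start. It changes no action or state in the periods outside the window. Therefore the projections of disjoint windows commute. A window has at most four blocks, and a block lies in at most four windows. So each projection commutes with all but at most $16N$ others.

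Moreover, $Q_{i,j}$ vanishes on functions of $\omega^{-i}$. We apply Lemma \ref{lem:detect} with one class for each player and get
\[
\Var F\le16N\bigl(1+256N^2A\bigr)^2\sum_{i=1}^N\E\Var(F\mid\omega^{-i}).
\]
By \eqref{eq:gapdef}, this proves \eqref{eq:main}.
\end{proof}

\begin{theorem}\label{thm:select}
Let Assumption \ref{asm:main} hold. There is a constant $C$, depending only on $N$, $X$, $U^i$, $V^i$ and $f$, with the following properties.
\begin{enumerate}
\item[(a)] Let $\varepsilon\in(0,1]$ and $\beta=(1+\log a)/\varepsilon$. For every $\omega(0)\in\Omega$ and every $t\ge K\exp(C/\varepsilon^2)$,
\[
\Prob\bigl(\Phi(\omega(t))\le\Phi^*+\varepsilon K\bigr)\ge1-2e^{-K}.
\]
\item[(b)] Every $\omega\in\Omega$ is joined to every minimizer $\omega^*$ of $\Phi$ by a sequence of moves along which $\Phi\le\Phi(\omega)+C\log2K$.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Since $|\Omega|\le a^K$, we have $\pi(\Phi>\Phi^*+\varepsilon K)\le a^Ke^{-\beta\varepsilon K}=e^{-K}$. Also $\pi(\omega(0))\ge(ae^\beta)^{-K}$. So \eqref{eq:tv} is at most $e^{-K}$ once $\lambda t\ge K(1+\beta+\log a)$. Theorem \ref{thm:gap} now gives the claim.

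(b) Let $C$ be as in \eqref{eq:main} and put $h=\Phi(\omega)+C\log2K$. Let $S$ be the set of profiles that can be reached from $\omega$ by moves with $\Phi\le h$ throughout, and suppose that $\omega^*\notin S$. There is a $\delta>0$, independent of $\beta$, such that $\Phi\ge h+\delta$ on $\partial S$. Since $\pi(\omega^*)\ge1/|\Omega|$, \eqref{eq:neck} gives
\[
\lambda\le\frac{\pi(\partial S)}{\pi(\omega)\pi(\omega^*)}\le|\Omega|^2e^{-\beta(C\log2K+\delta)}.
\]
This contradicts \eqref{eq:main} as $\beta\to\infty$.
\end{proof}

\begin{remark}
In (a), no player can gain more than $\varepsilon$ per period by deviating. The conclusion is stronger than this, since exact equilibria can have a potential that exceeds $\Phi^*$ by a multiple of $K$. Part (a) does not assert that play reaches an exact minimizer. The constant $C$ produced by the proof is very large, and we make no claim of polynomial dependence on $N$ or $|X|$.
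\end{remark}

\section{Log-linear learning in linear quadratic potential games}\label{sec:lq}
The proof above rests on the finiteness of the extended state space. For linear dynamics the natural extension records each player's own contribution to the state, and these contributions can be large while their sum is small. In this section we show that, without constraints, this is the only obstruction.

Let $x_k\in\mathbb R^n$ and let the controls be unconstrained vectors. Consider a game with dynamics and potential
\begin{equation}\label{eq:lq}
x_{k+1}=Ax_k+\sum_{i=1}^NB^iu^i_k,\qquad
\Phi=\frac12\sum_{k=0}^{K-1}\bigl(x_{k+1}^\top Qx_{k+1}+\bu_k^\top R\bu_k\bigr),
\end{equation}
where $Q$ and $R$ are positive definite. For $\beta>0$, the revising player draws her plan from the density proportional to $e^{-\beta J^i}$, and $\lambda$ is again defined by \eqref{eq:gapdef}. Let $\mathcal R_i$ be the reachable subspace of $(A,B^i)$, and let
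\[
\mathcal Z=\Bigl\{(y^1,\dots,y^N)\in\mathcal R_1\times\dots\times\mathcal R_N:\ \sum_iy^i=0\Bigr\}.
\]
This space is invariant under $\hat A=A\oplus\dots\oplus A$. Let $A_{\mathcal Z}$ be the restriction and $\rho$ its spectral radius. If $\mathcal Z=\{0\}$, we take $\rho$ and all norms $\|A_{\mathcal Z}^j\|$ to be zero.

\begin{theorem}\label{thm:lq}
For the game \eqref{eq:lq} there is a constant $C$, independent of $\beta>0$ and $K\ge n$, such that
\[
\frac1C\Bigl(1+\sum_{j=0}^{K-n}\|A_{\mathcal Z}^j\|^2\Bigr)\le\frac1\lambda\le
C\Bigl(1+\sum_{j=0}^{K-1}\|A_{\mathcal Z}^j\|\Bigr)^2 .
\]
Hence the relaxation time is bounded in $K$ if $\rho<1$, grows at least linearly and at most polynomially if $\rho=1$, and grows exponentially if $\rho>1$.
\end{theorem}
\begin{proof}
Let $H$ be the Hessian of $\Phi$ in the plans, and let $H_0$ be its block diagonal part, with one block per player. Then $N\lambda$ is the least eigenvalue of $H_0^{-1}H$; see \citet{Amit96}. We recall the reason. In coordinates where $\pi$ is standard Gaussian, Player $i$ resamples a subspace with orthogonal projection $T_i$, and $\sum_iT_i=H^{1/2}H_0^{-1}H^{1/2}$. On Hermite polynomials of degree $d\ge1$, her conditional expectation acts as $(I-T_i)^{\otimes d}\preceq(I-T_i)\otimes I^{\otimes(d-1)}$. So the infimum in \eqref{eq:gapdef} is attained in degree one.

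Let $y^i_k\in\mathcal R_i$ be the response to the plan of Player $i$ alone, from the zero initial state. Put $y_k=(y^1_k,\dots,y^N_k)$ and $x_k=\sum_iy^i_k$. Since $Q$ and $R$ are positive definite, $1/\lambda$ is within constant factors of
\begin{equation}\label{eq:ratio}
\max_{\bu\ne0}\ \frac{\|y\|^2+\|\bu\|^2}{\|x\|^2+\|\bu\|^2},
\end{equation}
where the norms are Euclidean norms of whole sequences.

For the upper bound, let $T$ be a linear right inverse of the summation map from $\prod_i\mathcal R_i$ onto $\sum_i\mathcal R_i$. Then $z_k=y_k-Tx_k$ lies in $\mathcal Z$. It satisfies $z_0=0$ and $z_{k+1}=A_{\mathcal Z}z_k+e_k$, where $e_k\in\mathcal Z$ and $|e_k|\le C(|x_k|+|\bu_k|)$. Young's convolution inequality gives $\|z\|\le C\sum_{j<K}\|A_{\mathcal Z}^j\|\,(\|x\|+\|\bu\|)$, which bounds \eqref{eq:ratio}.

For the lower bound, take a unit vector $z\in\mathcal Z$. Let each player steer her contribution to $z^i$ in $n$ steps with bounded controls, and use zero controls afterwards. Then $x_k=0$ for $k\ge n$, so the denominator in \eqref{eq:ratio} is bounded, while $y_{n+j}=A_{\mathcal Z}^jz$. Some vector of an orthonormal basis of $\mathcal Z$ satisfies $\sum_j|A_{\mathcal Z}^jz|^2\ge\sum_j\|A_{\mathcal Z}^j\|^2/\dim\mathcal Z$. Together with $\lambda\le1$, this gives the lower bound. The last statement follows from $\rho^j\le\|A_{\mathcal Z}^j\|$ and the Jordan form.
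\end{proof}

\section{Illustration: a grid with storage and joint restarts}\label{sec:ex}
Consider a discrete version of the storage model of \citet{PR20}. A grid holds $x_k\in\{0,\dots,\bar x\}$ units of energy. User $i$ contributes $u^i_k\in\{-1,0,1\}$ units and reserves $v^i_k\in\{0,\dots,\bar v\}$ units for her battery, with
\[
x_{k+1}=\min\Bigl\{\bar x,\ \max\Bigl\{0,\ x_k+\sum_iu^i_k\Bigr\}\Bigr\},\qquad \sum_iv^i_k\le x_k .
\]
Her stage cost is a common term $c_k(x_k,\bv_k)$ plus a private term $c^i_k(u^i_k,v^i_k)$. These may be any uniformly bounded functions, so fixed charges and volume discounts are allowed. After a change of units, Assumption \ref{asm:main} holds with $P_k=c_k+\sum_ic^i_k$, and the relaxation time is bounded in $K$. In contrast, an unbounded continuous stock shared by two users has $\rho=1$ in Theorem \ref{thm:lq}.

The worst case arises when a failure can only be repaired jointly. Take two users with actions in $\{0,1\}$, no variables $v$, and a grid that is either up or down. It starts up. The joint action $00$ leaves the state unchanged. The action $11$ is a joint restart, after which the grid is up. The actions $01$ and $10$ put it down. The two states communicate. We consider two stage costs, each common to both users:
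\[
P'(x,\bu)=\begin{cases}0,&\bu=11,\\ 1/2,&(x,\bu)=(\text{up},00),\\ 1,&\text{otherwise},\end{cases}
\qquad
P''(x,\bu)=\begin{cases}0,&(x,\bu)=(\text{up},00),\\ 1,&\text{otherwise}.\end{cases}
\]
Let $\omega_0$ be the profile that always plays $00$. Let $\omega_1$ play $11$ in period $0$ and $00$ afterwards.

\begin{theorem}\label{thm:lower}\leavevmode
\begin{enumerate}
\item[(a)] With cost $P'$, we have $\Phi^*=0$. If $\beta\ge3$ and $\omega(0)=\omega_0$, then $\E\,\Phi(\omega(t))\ge(K-t)/2$.
\item[(b)] With cost $P''$ and $K=n2^n$, we have $\Phi(\omega_0)=0$ and $\Phi(\omega_1)=1$. Every sequence of moves between these profiles passes through a profile with $\Phi>n$.
\item[(c)] With cost $P''$, for every $\beta\ge12$ there is a horizon for which $1/\lambda\ge\frac18\exp(\beta^2/8-\beta)$.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Playing $11$ throughout costs nothing. Suppose that one user revises, and let $r$ be the first period in which the other plays $1$, with $r=K$ if there is none. The costs from period $r$ on do not depend on $x_r$. If the revising user first plays $1$ in period $r-d$, where $d\ge1$, then she pays $d/2$ more before $r$ than by playing $0$ until $r$. There are $2^{d-1}$ such choices before $r$. So this event has probability at most $2^{d-1}e^{-\beta d/2}\le2^{-d-1}$.

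Hence the first period in which anyone plays $1$ moves earlier by at most $\sum_dd\,2^{-d-1}=1$ per revision in expectation. Every period before it costs $1/2$, which proves (a).

(b) Suppose that a sequence of moves from $\omega_0$ has $\Phi\le n$ throughout. For a profile, let $Z$ be the set of periods in which someone plays $1$. Then $|Z|\le n$. If exactly one user plays $1$ in period $k$, then every period from $k$ until the next restart costs $1$. So $(k,k+n]$ contains a restart or the end time $K$.

Consider one move, and let $Z'$ be the set of periods in which the user who does not move plays $1$. The old and the new set $Z$ both contain $Z'$. We can pass from the old one to $Z'$, and from $Z'$ to the new one, by deleting or adding one period $k$ at a time. At each such step $(k,k+n]$ meets $Z'\cup\{K\}$, and the current set has at most $n$ elements.

For $j=1,\dots,2^n$, call site $j$ occupied if the current set meets $[K-jn,K-(j-1)n)$. Site $0$ is always occupied. By the preceding paragraph, site $j$ can change status only while site $j-1$ is occupied. \citet{CDG01} prove that under this rule, starting with all positive sites empty and with at most $n$ of them occupied at any time, no site beyond $2^n-1$ can become occupied. Period $0$ belongs to site $2^n$, so the sequence does not reach $\omega_1$.

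(c) Let $n=\lfloor\beta/4\rfloor$ and $K=n2^n$, so that $4K\le e^{\beta/2}$. A profile is determined by its costly periods and the actions taken in them. So at most $(4K)^m$ profiles have $\Phi=m$, and their total weight is at most $e^{-\beta m/2}$. The normalizing constant of $\pi$ therefore lies in $[1,2]$, and $\pi(\Phi>n)\le2e^{-\beta(n+1)/2}\le2e^{-\beta^2/8}$.

Let $S$ be the set of profiles that can be reached from $\omega_0$ with $\Phi\le n$ throughout. Then $\Phi>n$ on $\partial S$, and $\omega_1\notin S$ by (b). Since $\pi(\omega_0)\pi(\omega_1)\ge e^{-\beta}/4$, the claim follows from \eqref{eq:neck}.
\end{proof}

In (a), $\omega_0$ is a strict Nash equilibrium, and a deviation in period $k$ loses $(K-k)/2$. Learning dissolves this equilibrium from the end of the horizon, one restart making room for an earlier one. The word $c_*$ of Theorem \ref{thm:decomp} plays the role of the restart in a general game.

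\begin{remark}\label{rem:transient}
A single state that cannot be revisited is enough to make Theorem \ref{thm:gap} fail. Let $X=\{*\}\cup\{0,1\}^2$ and $x_0=*$, with
\[
f(*,\bu)=(u^2,u^1),\qquad f((p,q),\bu)=(p+u^1,\,q+u^2)\bmod 2 .
\]
Both players pay $(p_{k+1}+q_{k+1})/2$ in period $k$. Profiles correspond bijectively to state paths. So for $\beta>0$ the bits $p_k,q_k$ are independent under $\pi$, and each equals $1$ with probability $1/(1+e^{\beta/2})<1/2$.

We have $u^2_1+\dots+u^2_{k-1}=u^1_0+q_k \pmod 2$ for $k=1,\dots,K$. The majority of these $K$ bits therefore recovers $u^1_0$ from the plan of Player 2, with an error probability that is exponentially small in $K$. Taking $F=u^1_0$ in \eqref{eq:gapdef} shows that the relaxation time is exponential in $K$.

The withdrawal condition cannot be dropped either. If $V_k(x)=\{00,11\}$, then no move ever changes $\bv_k$.
\end{remark}

\section{Conclusions}\label{sec:concl}
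We studied whether players acting one at a time can approach the potential refinement of a difference game. For finite state and action sets, time-invariant communicating dynamics, bounded stage potentials and constraints that allow withdrawal, they can. The relaxation time of log-linear learning is bounded in the horizon, and a linear number of revisions gives any fixed accuracy per period. The orders in the horizon and in the rationality parameter are sharp. For unconstrained, time-invariant linear quadratic games with positive definite weights, the relaxation time is bounded exactly when the shared modes are stable. The corresponding question for continuous states with inequality constraints and nonconvex costs remains open.

\end{document}
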